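\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\mc}{\mathcal}
\newcommand{\mb}{\mathbb}
\newcommand{\eps}{\varepsilon}

\title{Singular recursive utility beyond finite variation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how far the finite variation assumption can be relaxed in the scalar singular BSDE $dY=-g(Y)d\xi+dM$. Here $g$ is bounded and Lipschitz, and $\xi$ is a deterministic continuous path of finite $p$-variation for some $p<2$. We prove existence for all square integrable terminal values, and construct examples with bounded data and several solutions. Uniqueness fails for some driver and terminal value if and only if, along some increasing sequence of times, the first $n$ absolute increments of $\xi$ eventually add up to at least a positive multiple of $\log n$. For $C^\gamma$ drivers, bounded terminal values and $1<p<2$, the critical exponent for uniqueness is $\gamma=3-2/p$. Finally, for bounded continuous consumption processes and bounded terminal values, we show that the utility is H\"older continuous of order $1/2$ in cumulative consumption, and that no better order holds uniformly over the data.
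\end{abstract}

\section{Introduction}

Let $\xi(t)$ be the cumulative consumption up to time $t$, and let $X$ be a payoff at time $T$. Dahl and {\O}ksendal (2017) define the \emph{singular recursive utility} of $\xi$ by a backward stochastic differential equation (BSDE). For a driver depending only on the utility level, it reads
\begin{equation}\label{eq:BSDE}
Y(t)=E\Big[X+\int_t^T g(Y(s))\,d\xi(s)\,\Big|\,\mc F_t\Big];\quad t\in[0,T].
\end{equation}
Their existence and uniqueness theorem concerns continuous increasing $\xi$, and for deterministic $\xi$ it covers every bounded Lipschitz $g$. They compare it with Diehl and Friz (2012), where $\xi$ may be very irregular but $g$ must be smooth.

This leaves a question: how irregular can $\xi$ be if the driver is only Lipschitz?

When $X$ and $\xi$ are deterministic, there is no obstacle. The ordinary differential equation is then solved by the flow of $g$ for every continuous $\xi$; see Doss (1977) and Sussmann (1978). For random $X$, the closest work is Diehl and Zhang (2017). They obtain existence and uniqueness for deterministic $\xi$ of finite $p$-variation, $p<2$, bounded $X$ and $g\in C_b^2$. Becherer and Sun (2025) allow systems and jumps of $\xi$, and Song et al.\ (2025) allow nonlinear Young integrals. Both also require two bounded derivatives of $g$. For rough integrators, see Liang and Tang (2023) and Friz et al.\ (2026). We know of no earlier example in which \eqref{eq:BSDE} loses uniqueness with deterministic $\xi$ and Lipschitz $g$.

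Such examples are known for other equations. Systems of Young differential equations have unique solutions for $C^\gamma$ coefficients with $\gamma>p$, by Lyons (1994), and Davie (2008) gives counterexamples for $\gamma<p$. Gassiat (2021) proves non-uniqueness for reflected rough equations, with a sharp Osgood-type criterion on the modulus of continuity of the integrator.

We answer the question for every deterministic continuous real path $\xi$ of finite $p$-variation, $p<2$. Put
\begin{equation}\label{eq:Lambda}
S_n=\sum_{j=1}^n|\xi(t_{j+1})-\xi(t_j)|,\qquad
\Lambda(\xi)=\sup_{t_1<t_2<\cdots}\ \liminf_{n\to\infty}\frac{S_n}{\log n},
\end{equation}
the supremum being over infinite increasing sequences in $[0,T]$. The main result is:
\begin{quote}
\emph{Equation \eqref{eq:BSDE} has a unique solution for all bounded Lipschitz $g$ and all $X\in L^2(\mc F_T)$ if and only if $\Lambda(\xi)=0$.}
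\end{quote}
For a given Lipschitz constant $L$, we prove uniqueness if $L\Lambda(\xi)<1-p/2$ and construct a counterexample if $L\Lambda(\xi)>1/2$. The two constants meet when $\xi$ has finite $p$-variation for all $p>1$. For bounded $X$, we also lower the assumption $g\in C_b^2$ to $g\in C_b^\gamma$ with $\gamma>3-2/p$, and show that this exponent is optimal for $1<p<2$. In that range $3-2/p>p$. Thus a scalar BSDE with one integrator needs more smoothness than a system of Young equations with several.

The counterexamples apply to any theory that contains \eqref{eq:BSDE}. The positive results are proved only for \eqref{eq:BSDE}, without a drift term or further arguments in $g$. We do not decide the case $\gamma=3-2/p$, nor, for fixed $L$, the range $1-p/2\le L\Lambda(\xi)\le1/2$.

Section~\ref{sec:problem} formulates the problem, and Section~\ref{sec:existence} proves existence. Sufficient conditions for uniqueness are given in Section~\ref{sec:sufficient}, and the counterexample in Section~\ref{sec:necessary}. In Section~\ref{sec:applications} we treat specific integrators, and then return to increasing ones to measure how much utility can change under a small change in consumption.

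\section{Problem formulation}\label{sec:problem}

Let $\mb F=\{\mc F_t\}_{t\in[0,T]}$ be the augmented filtration generated by a Brownian motion $B$ and an independent Poisson random measure, which may be absent. Martingales are taken c\`adl\`ag. In this filtration they have no fixed times of discontinuity. We write $E_t=E[\,\cdot\,|\mc F_t]$, and $C$ denotes a constant which may change from line to line.

For a path $x$ and $p\ge1$, set $x_{s,t}=x(t)-x(s)$ and
\[
\|x\|_{p;[s,t]}=\sup_{s=u_0<\dots<u_n=t}\Big(\sum_i|x_{u_i,u_{i+1}}|^p\Big)^{1/p}.
\]
The interval is omitted when it is $[0,T]$. We use three classical facts.

\begin{itemize}
\item (Friz and Victoir (2010), Chapter 5.) The quantity $\|x\|^p_{p;I}$ is superadditive in the interval $I$. If $x$ is continuous and of finite $p$-variation, then $\|x\|_{p;I}\to0$ uniformly as $|I|\to0$. Hence, along partitions $\pi$ with mesh tending to zero,
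\begin{equation}\label{eq:mesh}
\sum_{I\in\pi}\|x\|_{p;I}^r\to0\quad\text{for every }r>p.
\end{equation}
The linear interpolation of $x$ along a partition of $I$ has $p$-variation at most $3\|x\|_{p;I}$.

\item (Young (1936).) Let $x$ be c\`adl\`ag of finite $q$-variation and $\eta$ continuous of finite $p$-variation, where $1/p+1/q>1$. Then $\int x\,d\eta$ exists as a limit of Riemann sums, and
\begin{align}
\Big|\int_s^t x\,d\eta-x(s)\eta_{s,t}\Big|&\le C\|x\|_{q;[s,t]}\|\eta\|_{p;[s,t]},\label{eq:Young1}\\
\Big\|\int_s^\cdot x\,d\eta\Big\|_{p;[s,t]}&\le C\Big(\sup_{[s,t]}|x|+\|x\|_{q;[s,t]}\Big)\|\eta\|_{p;[s,t]}.\label{eq:Young2}
\end{align}

\item (L\'epingle (1976).) If $M$ is a square integrable martingale and $q>2$, then
\begin{equation}\label{eq:Lep}
E_s\|M\|^2_{q;[s,t]}\le C\,E_s|M_{s,t}|^2.
\end{equation}
The conditional form follows from the usual one on multiplying $M-M(s)$ by indicators of sets in $\mc F_s$.
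\end{itemize}

Fix $1\le p<2$. An \emph{integrator} is a continuous adapted real process whose $p$-variation is bounded by a constant. A \emph{driver} is a bounded function $g:\mb R\to\mb R$ which is Lipschitz with some constant $L>0$. For $1<\gamma\le2$, we write $g\in C_b^\gamma$ if, in addition, $g'$ is H\"older continuous of order $\gamma-1$ on $\mb R$.

\begin{definition}
Let $\xi$ be an integrator, $g$ a driver and $X\in L^2(\mc F_T)$. A \emph{solution} is a c\`adl\`ag adapted process $Y$ such that $E\|Y\|_q^2<\infty$ for all $q>2$ and \eqref{eq:BSDE} holds, with the integral taken in the sense of Young.
\end{definition}

For a solution, $M=Y+\int_0^\cdot g(Y)d\xi$ is a square integrable martingale. Representing $M$ by stochastic integrals gives the differential form of the singular BSDE. By \eqref{eq:Young2} and \eqref{eq:Lep}, it is enough to check $E\|Y\|_q^2<\infty$ for one $q>2$ with $1/p+1/q>1$.

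Except in Theorem~\ref{thm:consumption}, the letter $\xi$ denotes a \emph{deterministic} integrator from now on.

\begin{center}\textbf{PROBLEM}\end{center}

Find all $\xi$ for which \eqref{eq:BSDE} has exactly one solution for every driver and every terminal value.

\section{Singular BSDE with infinite variation}\label{sec:existence}

Fix $q>2$ with $1/p+1/q>1$. The first estimate combines \eqref{eq:Young2} and \eqref{eq:Lep}, as in Diehl and Zhang (2017).

\begin{lemma}\label{lem:apriori}
There are $w_0\in(0,1]$ and $C$, depending only on $g,p,q$, with the following property. Let $Y$ be a solution for an integrator $\eta$, and suppose that $\|\eta\|_{p;[s,t]}\le w$ for a constant $w\le w_0$. Then, with $\sigma^2=\operatorname{Var}(Y(t)|\mc F_s)$,
\begin{align}
\big(E_s\|Y\|^2_{q;[s,t]}\big)^{1/2}&\le C(w+\sigma),\label{eq:ap1}\\
|Y(s)-E_sY(t)|&\le Cw(1+\sigma).\label{eq:ap2}
\end{align}
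\end{lemma}

\begin{proof}
Put $J=\int_s^\cdot g(Y)d\eta$. Then $Y(r)=E_r[Y(t)+J(t)]-J(r)$ on $[s,t]$, and
\[
|J(t)|\le\|J\|_{q;[s,t]}\le\|J\|_{p;[s,t]}\le Cw(1+\|Y\|_{q;[s,t]}).
\]
By \eqref{eq:Lep}, the left side $A$ of \eqref{eq:ap1} satisfies $A\le C\sigma+Cw(1+A)$. Since $A<\infty$ a.s., this gives \eqref{eq:ap1} when $w_0$ is small. Then \eqref{eq:ap2} follows from $Y(s)-E_sY(t)=E_sJ(t)$.
\end{proof}

Let $\mb D_k=\{iT2^{-k}:0\le i\le2^k\}$. The intervals between its consecutive points are the dyadic intervals of level $k$. Let $\mc I_k$ be the set of integrators $\eta$ such that $\eta=\xi$ on $\mb D_k$ and $\|\eta\|_{p;I}\le3\|\xi\|_{p;I}$ for all dyadic $I$ of level at most $k$. These sets decrease with $k$ and contain $\xi$.

Choose $k_0$ such that $3\|\xi\|_{p;I}\le w_0$ for all $I$ of level $k_0$. Apply Lemma~\ref{lem:apriori} backwards over these finitely many intervals. For every solution with integrator in $\mc I_{k_0}$ we get
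\begin{equation}\label{eq:global}
E\Big[\sup_t|Y(t)|^2+\|Y\|_q^2\Big]\le C(1+EX^2),\qquad
\sup_t|Y(t)|\le C(1+\|X\|_{L^\infty}),
\end{equation}
where $C$ depends only on $g,\xi,p,q$. In particular, all solutions with bounded terminal value are bounded.

\begin{lemma}\label{lem:closure}
Let $Y^j$ be solutions with driver $g$ and integrators $\eta_j\in\mc I_j$, $j\ge k_0$. Assume that $Y^j(t)$ converges in $L^2$ for every $t\in\bigcup_k\mb D_k$. Then $E\sup_t|Y^j(t)-Y(t)|^2\to0$, where $Y$ is a solution with integrator $\xi$ and terminal value $\lim_jY^j(T)$.
\end{lemma}

\begin{proof}
Put $J^j=\int_0^\cdot g(Y^j)d\eta_j$ and
\[
R_k^j(t)=\sum_{[u,v]\text{ of level }k,\ v\le t}g(Y^j(u))\,\xi_{u,v}.
\]
Let $q'=q/(q-1)$, so that $q'>p$. For $j\ge k$, \eqref{eq:Young1} and H\"older's inequality give
\begin{equation}\label{eq:Riemann}
\sup_t|J^j(t)-R_k^j(t)|\le C(1+\|Y^j\|_q)\Big(\sum_{I\text{ of level }k}\|\xi\|_{p;I}^{q'}\Big)^{1/q'}.
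\end{equation}
By \eqref{eq:mesh} and \eqref{eq:global}, the right side tends to zero in $L^2$ as $k\to\infty$, uniformly in $j$. For fixed $k$, the processes $R_k^j$ converge in the norm $(E\sup_t|\cdot|^2)^{1/2}$. Hence $J^j$ converges in this norm to some $J$. By Doob's inequality, $Y^j(t)=E_t[Y^j(T)+J^j(T)]-J^j(t)$ converges in the same norm to
\[
Y(t)=E_t[Y(T)+J(T)]-J(t).
\]
Lower semicontinuity of the $q$-variation and Fatou's lemma give $E\|Y\|_q^2<\infty$. The estimate \eqref{eq:Riemann} therefore holds also for $\int_0^\cdot g(Y)d\xi$ and its Riemann sums, which are $\lim_jR_k^j$. Letting $k\to\infty$ shows that $J=\int_0^\cdot g(Y)d\xi$.
\end{proof}

Since uniqueness can fail, we cannot obtain existence from a contraction. We instead maximize over adapted interpolations of $\xi$. This is in the spirit of the semigroup envelope of Nisio (1976).

\begin{theorem}\label{thm:existence}
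(Existence for Lipschitz drivers) Let $g$ be a driver. For each $X\in L^2(\mc F_T)$ one can choose a solution $Y^X$ of \eqref{eq:BSDE}, in such a way that $X\le X'$ implies $Y^X\le Y^{X'}$. Moreover, each of the sequences $Y^{X+1/j}$ and $Y^{X-1/j}$ converges, in the sense of Lemma~\ref{lem:closure}, to a solution with terminal value $X$.
\end{theorem}

\begin{proof}
On a dyadic interval $I=[s,t]$, replace $\xi$ by its chord. This gives an ordinary BSDE with a Lipschitz driver depending only on $y$. For a terminal value $\zeta\in L^2(\mc F_t)$ it has a unique solution, whose value at $s$ we call $Q_I\zeta$. The operator $Q_I$ preserves order, by the usual linearization.

For $I$ of level $m$, set $\mc T_I^m=Q_I$. For $I$ of lower level, with left half $I'$ and right half $I''$, define recursively
\begin{equation}\label{eq:max}
\mc T_I^m\zeta=\max\{Q_I\zeta,\ \mc T_{I'}^m\mc T_{I''}^m\zeta\}.
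\end{equation}
By induction, these operators preserve order and increase with $m$.

Also, $\mc T_I^m\zeta$ is the initial value of a solution on $I$ with terminal value $\zeta$, whose integrator is adapted and is pathwise a linear interpolation of $\xi$. Indeed, the event that the first entry in \eqref{eq:max} is the larger belongs to $\mc F_s$. On this event use the chord and its solution. On the complement, concatenate the integrators and solutions given by induction on $I'$ and $I''$.

For $k_0\le k\le m$, define $V^{k,m}$ on $\mb D_k$ by
\[
V^{k,m}(T)=X,\qquad V^{k,m}(s)=\mc T^m_{[s,t]}V^{k,m}(t)\quad\text{for }[s,t]\text{ of level }k.
\]
Then $V^{k,m}$ is the restriction of a solution with integrator in $\mc I_k$, so it is bounded in $L^2$ by \eqref{eq:global}. It increases with $m$ and with $X$. By \eqref{eq:max}, it decreases with $k$ at each point where it is defined. Consequently
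\[
V(t)=\lim_{k\to\infty}\lim_{m\to\infty}V^{k,m}(t)
\]
exists in $L^2$ for every dyadic $t$. Choose $m(k)$ so large that $V^{k,m(k)}(t)\to V(t)$ in $L^2$ for all dyadic $t$. Lemma~\ref{lem:closure} gives a solution $Y^X$ which extends $V$. It is increasing in $X$ at dyadic times, hence at all times by right continuity.

Finally, $Y^{X\pm1/j}(t)$ is monotone in $j$ and bounded in $L^2$. The last assertion is therefore Lemma~\ref{lem:closure} with $\eta_j=\xi$.
\end{proof}

\section{Sufficient conditions for uniqueness}\label{sec:sufficient}

\begin{theorem}\label{thm:Lip}
(Uniqueness for Lipschitz drivers) Let $g$ be a driver with Lipschitz constant $L$, and assume that
\[
L\Lambda(\xi)<1-\frac p2.
\]
Then \eqref{eq:BSDE} has a unique solution for every $X\in L^2(\mc F_T)$.
\end{theorem}

\begin{proof}
Let $Y,Y'$ be two solutions and put $v(t)=E|Y(t)-Y'(t)|$. This function is continuous, and $v(T)=0$. Fix $0<\theta<1-p/2$, and choose $r\in(p,2)$ with $1-p/r>\theta$.

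Let $\eta$ be a deterministic continuous path of finite variation on $[s,t]$. Split $d\xi=d\eta+d(\xi-\eta)$ in \eqref{eq:BSDE}. Estimate the second part by \eqref{eq:Young2}, with exponents $r$ and $q$, where $q>2$ and $1/r+1/q>1$. For $u\in[s,t]$ this gives
\[
v(u)\le v(t)+C\|\xi-\eta\|_{r;[s,t]}+L\int_u^tv\,|d\eta|,
\]
with $C$ independent of $s,t,\eta$. By Gr\"onwall's inequality,
\begin{equation}\label{eq:Gronwall}
v(s)\le e^{L\|\eta\|_{1;[s,t]}}\big(v(t)+C\|\xi-\eta\|_{r;[s,t]}\big).
\end{equation}

Given $\eps>0$, put $s_0=s$ and let $s_{i+1}$ be the first time after $s_i$ at which $|\xi-\xi(s_i)|=\eps$. Let $N$ be the last index with $s_N\le t$. Take for $\eta$ the linear interpolation of $\xi$ at $s_0,\dots,s_N,t$. Then
\[
\|\eta\|_{1;[s,t]}\le(N+1)\eps,\qquad|\xi-\eta|\le2\eps,\qquad
\|\xi-\eta\|^r_{r;[s,t]}\le(4\eps)^{r-p}(4\|\xi\|_p)^p.
\]
So \eqref{eq:Gronwall} becomes
\begin{equation}\label{eq:crossings}
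v(s)\le e^{L(N+1)\eps}\big(v(t)+C\eps^{1-p/r}\big).
\end{equation}

Suppose that $v(\tau_0)>0$ for some $\tau_0$. Let $\tau_k$ be the first later time at which $v=e^{-k}v(\tau_0)$. Apply \eqref{eq:crossings} on $[\tau_k,\tau_{k+1}]$ with $\eps_k=e^{-k/\theta}$, and call the corresponding index $N_k$. Since $\eps_k^{1-p/r}=o(e^{-k})$, we obtain
\[
\liminf_{k\to\infty}N_k\eps_k\ge1/L.
\]

Fix $0<b<1/L$. For all $k$ from some $k_1$ on, we have $N_k>\lceil b/\eps_k\rceil$. From each such interval keep the points $s_0,\dots,s_{\lceil b/\eps_k\rceil}$, and list all the points kept in increasing order. Each interval contributes at least $b$ to the sum of absolute increments of $\xi$. The intervals with index at most $k$ supply at most $Ce^{k/\theta}$ points. Hence this sequence has $S_n\ge b\theta\log n-C$, and $\Lambda(\xi)\ge b\theta$. Letting $b\uparrow1/L$ and $\theta\uparrow1-p/2$ contradicts the assumption. Thus $v=0$.
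\end{proof}

For smoother drivers no further condition on $\xi$ is needed. We use the linearization found in Diehl and Zhang (2017), together with a stopping argument.

\begin{theorem}\label{thm:Holder}
(Uniqueness for differentiable drivers) Let $g\in C_b^\gamma$ with $3-2/p<\gamma\le2$. Then \eqref{eq:BSDE} has a unique solution for every bounded $X$.
\end{theorem}

\begin{proof}
Put $\nu=\gamma-1$. Since $\nu/2+1/p>1$, we can take $q>2$ with $\nu/q+1/p>1$. Let $Y,Y'$ be two solutions, which are bounded by \eqref{eq:global}. Set
\[
D=Y-Y',\qquad\alpha=\int_0^1g'(Y'+zD)\,dz.
\]
Then $|\alpha|\le L$, and $\|\alpha\|_{q/\nu;I}\le C(\|Y\|_{q;I}+\|Y'\|_{q;I})^\nu$ on every interval $I$.

Suppose that $D(t)=0$ and $w:=\|\xi\|_{p;[s,t]}\le w_0$. Fix $u\in[s,t]$. The Young integral $A=\int_u^\cdot\alpha\,d\xi$ is continuous and has finite $p$-variation. By \eqref{eq:Young2} and \eqref{eq:ap1},
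\begin{equation}\label{eq:A}
E_u\sup_{[u,t]}|A|\le Cw,
\end{equation}
with $C$ independent of $s,u,t$. We have $dD=-D\,dA+dM$ for a martingale $M$. Put $\Gamma=e^A$. By \eqref{eq:Young1}, on subintervals $[a,b]$ of $[u,t]$ we have, pathwise,
\[
(\Gamma D)_{a,b}=\Gamma(a)M_{a,b}+O\big(|A_{a,b}|^2+\|D\|_{q;[a,b]}\|A\|_{p;[a,b]}\big).
\]
The sum of the remainders over a partition tends to zero with the mesh, by H\"older's inequality and \eqref{eq:mesh}. So $\Gamma D=D(u)+\int_u^\cdot\Gamma\,dM$ is a local martingale.

Let $\tau$ be the first time after $u$ at which $|A|=1$, or $\tau=t$ if there is none before $t$. Up to $\tau$ the process $\Gamma D$ is bounded. Put $\delta=\|\sup_{[s,t]}|D|\|_{L^\infty}$. Since $D(t)=0$, \eqref{eq:A} gives
\[
|D(u)|=|E_u[\Gamma(\tau)D(\tau)]|\le e\,\delta\,P(\tau<t|\mc F_u)\le Cw\delta.
\]
By right continuity, $\delta\le Cw\delta$. Hence $\delta=0$ if $w$ is below a fixed positive number. Finitely many such steps, starting at $T$, cover $[0,T]$.
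\end{proof}

\section{A necessary condition for uniqueness}\label{sec:necessary}

Let $\Phi_a$, $a\in\mb R$, be the flow of $g$, so that $\partial_a\Phi_a(y)=g(\Phi_a(y))$ and $\Phi_0(y)=y$. With $\Theta=\exp(L\|\xi\|_p)$, we have
\begin{equation}\label{eq:flow}
\Theta^{-1}(y-y')\le\Phi_a(y)-\Phi_a(y')\le\Theta(y-y')\quad\text{for }y\ge y',\ |a|\le\|\xi\|_p.
\end{equation}
We first show that every bounded solution can be compared with this flow, whether or not uniqueness holds.

\begin{lemma}\label{lem:flow}
Let $Y$ be a bounded solution, $s\le t$, and let $\zeta$ be $\mc F_s$-measurable. If $Y(t)\ge\zeta$, then $Y(s)\ge\Phi_{\xi_{s,t}}(\zeta)$. The same holds with both inequalities reversed.
\end{lemma}

\begin{proof}
First let $w=\|\xi\|_{p;[s,t]}\le\min\{w_0,1/(2L)\}$. Put $\bar y=E_sY(t)$ and $x=\bar y-\zeta\ge0$. If $|Y|\le R$, then
\[
\sigma^2=\operatorname{Var}(Y(t)|\mc F_s)\le2R\,E_s|Y(t)-\bar y|=4R\,E_s(\bar y-Y(t))^+\le4Rx.
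\]
By \eqref{eq:Young1} and \eqref{eq:ap1},
\[
Y(s)\ge\bar y+g(Y(s))\xi_{s,t}-Cw(w+\sigma).
\]
By \eqref{eq:ap2}, $|Y(s)-\zeta|\le x+Cw$. Also $|\Phi_a(y)-y-g(y)a|\le Ca^2$. Therefore
\[
Y(s)\ge\zeta+g(\zeta)\xi_{s,t}+\tfrac12x-Cw\sqrt x-Cw^2\ge\Phi_{\xi_{s,t}}(\zeta)-C_0w^2,
\]
where $C_0$ does not depend on $s,t,\zeta$.

For a general interval take a fine partition $s=u_0<\dots<u_n=t$, and put $\bar w_i=\|\xi\|_{p;[u_i,u_{i+1}]}$. Define $\mc F_s$-measurable variables by
\[
\zeta_n=\zeta,\qquad\zeta_i=\Phi_{\xi_{u_i,u_{i+1}}}(\zeta_{i+1})-C_0\bar w_i^2.
\]
The first part gives $Y(u_i)\ge\zeta_i$ for all $i$. The group property of the flow and \eqref{eq:flow} give
\[
\Phi_{\xi_{s,u_i}}(\zeta_i)\ge\Phi_{\xi_{s,u_{i+1}}}(\zeta_{i+1})-\Theta C_0\bar w_i^2.
\]
Hence $Y(s)\ge\Phi_{\xi_{s,t}}(\zeta)-\Theta C_0\sum_i\bar w_i^2$. The sum tends to zero by \eqref{eq:mesh}, since $p<2$. For the reverse inequality, apply this to $-Y$ and the driver $-g(-\,\cdot\,)$.
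\end{proof}

The idea of the counterexample is as follows. We take a driver with many zeros, some of positive and some of negative slope. At the start of each rise of $\xi$, a martingale moves quickly to a zero of positive slope. At the start of each fall, it moves to a zero of negative slope. Backwards in time, rises and falls then both amplify a small perturbation, whereas in the ordinary differential equation their effects cancel. The martingale can afford to work on the scale $n^{-\beta}$ at step $n$ for any $\beta>1/2$. So an amplification of order $n^\beta$ over the first $n$ steps will be enough.

\begin{theorem}\label{thm:counter}
(Non-uniqueness with bounded data) Let $L>0$, and assume one of the following:
\begin{itemize}
\item[(i)] $\gamma=1$ and $L\Lambda(\xi)>1/2$;
\item[(ii)] $1<\gamma<2$, and along some increasing sequence of times the sums in \eqref{eq:Lambda} satisfy
\[
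\liminf_{n\to\infty}\frac{\log S_n}{\log n}>\frac{\gamma-1}2.
\]
\end{itemize}
Then there are an $L$-Lipschitz driver $g$ supported in $[0,1]$, with $g\in C_b^\gamma$ in case (ii), and a functional $X$ of $B$ with values in $[0,1]$, such that \eqref{eq:BSDE} has two bounded solutions with different initial values.

Moreover, there is $c>0$ such that, for all $0<\eps\le1$, any solutions $Y^+,Y^-$ with terminal values $X+\eps$, $X-\eps$ satisfy
\begin{equation}\label{eq:gap}
Y^+(0)\ge\tfrac12+c,\qquad Y^-(0)\le\tfrac12-c.
\end{equation}
\end{theorem}

\begin{proof}
Choose a sequence $t_1<t_2<\cdots$ and a number $\beta>1/2$ such that
\begin{equation}\label{eq:beta}
\liminf_n\frac{LS_n}{\log n}>\beta\ \text{ in case (i)},\qquad
\liminf_n\frac{\log S_n}{\log n}>\beta(\gamma-1)\ \text{ in case (ii)}.
\end{equation}
Adding a first point if necessary, we may assume that $t_1=0$. Put $t^*=\lim t_n$ and $a_n=\xi(t_{n+1})-\xi(t_n)$. Choose $0<\delta<1$ with $\beta(1+\delta)>1$, and define $\rho\in(0,1/2)$ by $\rho^\delta=1/2$.

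\medskip
\noindent\emph{Step 1: The driver.}
Let $\mc C\subset[0,1]$ be the Cantor set obtained by repeatedly keeping the two end pieces of relative length $\rho$. Its generation $k\ge0$ consists of $2^k$ disjoint closed intervals of length $\rho^k$. Let $\mu$ be the probability measure on $\mc C$ which gives each of them mass $2^{-k}$.

Take a smooth function $\chi$ with compact support in $(\rho,1-\rho)$ and $|\chi'|\le1$, such that for two points $z^+,z^-$ and some $h>0$,
\[
\chi(z^\pm+x)=\pm x\quad\text{for }|x|\le h.
\]
Define
\[
g(y)=L\sum_{k\ge0}\ \sum_{[a,a+\rho^k]\text{ in generation }k}\rho^{k\gamma}\chi\Big(\frac{y-a}{\rho^k}\Big).
\]
The terms are supported in different gaps of $\mc C$. Hence $g$ is $L$-Lipschitz and vanishes outside $(0,1)$. If $\gamma>1$, the series of derivatives converges uniformly. Its terms have disjoint supports and the same H\"older seminorm of order $\gamma-1$, so $g\in C_b^\gamma$.

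Let $F_k^\pm$ consist of the points $a+\rho^kz^\pm$, one in each interval of generation $k$. With $\lambda_k=L\rho^{k(\gamma-1)}$,
\begin{equation}\label{eq:linear}
g(z+x)=\pm\lambda_kx\quad\text{for }z\in F_k^\pm,\ |x|\le h\rho^k.
\end{equation}

\medskip
\noindent\emph{Step 2: The martingale.}
For an integer $k_*\ge0$ to be chosen, put
\[
k_n=k_*+\Big\lceil\frac{\beta\log n}{\log(1/\rho)}\Big\rceil,\qquad\text{so that}\qquad
\rho^{k_*+1}n^{-\beta}\le\rho^{k_n}\le\rho^{k_*}n^{-\beta}.
\]
Let $G_n=F_{k_n}^+\cup\{0,1\}$ if $a_n\ge0$, and $G_n=F_{k_n}^-\cup\{0,1\}$ otherwise. Let $U_1,U_2,\dots$ be independent and uniform on $(0,1)$. They will be obtained from $B$ in Step 4.

Set $m_0=1/2$. If $m_{n-1}\in G_n$, put $m_n=m_{n-1}$. Otherwise $m_{n-1}$ lies between consecutive points $a<b$ of $G_n$. Then put $m_n=b$ if $U_n\le(m_{n-1}-a)/(b-a)$, and $m_n=a$ if not. This defines a martingale in $[0,1]$ which is absorbed at $0$ and $1$. Let $X=\lim m_n$. Since $g(m_n)=0$ for $n\ge1$, we have $g(X)=0$.

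We must show that absorption is not certain. As in Chacon and Walsh (1976), we follow the two-point moves by means of a potential. Put
\[
\Psi(y)=\int(y\wedge z)(1-y\vee z)\,\mu(dz),\qquad y\in[0,1].
\]
Then $\Psi$ is continuous, $0\le\Psi\le1$, $\Psi(0)=\Psi(1)=0$ and $\Psi(1/2)>0$. As a function of $y$, the integrand is piecewise linear, and its slope drops by $1$ at $z$. On $[a,b]$ it equals its chord if $z\notin(a,b)$. If $z\in(a,b)$, it exceeds its chord by at most
\[
\frac{(z-a)(b-z)}{b-a}\le\min\{z-a,b-z\}.
\]

Let $a<b$ be consecutive points of $G_n$, and let $z\in\mc C\cap(a,b)$. The interval of generation $k_n$ which contains $z$ also contains a point of $G_n$. It must therefore contain $a$ or $b$. It follows that
\[
\min\{z-a,b-z\}\le\rho^{k_n},\qquad\mu((a,b))\le2\cdot2^{-k_n}=2\rho^{\delta k_n}.
\]
Hence $E\Psi(m_{n-1})-E\Psi(m_n)\le2\rho^{(1+\delta)k_n}$, and
\[
E\Psi(X)\ge\Psi(1/2)-2\rho^{(1+\delta)k_*}\sum_{n\ge1}n^{-\beta(1+\delta)}.
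\]
Fix $k_*$ so large that the right side is positive. The martingale $\psi_n=E[\Psi(X)|U_1,\dots,U_n]$ then satisfies
\begin{equation}\label{eq:psi}
\psi_0>0,\qquad0\le\psi_n\le1,\qquad\psi_n=0\ \text{ on }\{m_n\in\{0,1\}\}.
\end{equation}

\medskip
\noindent\emph{Step 3: The amplification.}
We claim that
\[
\sum_{j<n}\lambda_{k_j}|a_j|\ge\beta\log n\quad\text{for all large }n.
\]
In case (i) the left side is $LS_{n-1}$. In case (ii) it is at least $\lambda_{k_n}S_{n-1}$, and hence at least a positive multiple of $n^{-\beta(\gamma-1)}S_{n-1}$. In both cases the claim follows from \eqref{eq:beta}. We can therefore choose $d_1>0$ so small that
\[
d_n:=d_1\exp\Big(-\sum_{j<n}\lambda_{k_j}|a_j|\Big)\le h\rho^{k_n}\quad\text{for all }n\ge1.
\]
In particular $d_n\to0$. We now have the exact identity
\begin{equation}\label{eq:exact}
\Phi_{a_n}(m_n\pm d_{n+1}\psi_n)=m_n\pm d_n\psi_n,\qquad n\ge1.
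\end{equation}
If $m_n\in\{0,1\}$, this holds because $\psi_n=0$ and $g(m_n)=0$. Otherwise, by \eqref{eq:linear} and the choice of $G_n$, the flow multiplies the distance to $m_n$ by $\exp(\lambda_{k_n}|a_n|)$. It stays in the region where \eqref{eq:linear} is valid, because $d_n\psi_n\le h\rho^{k_n}$.

\medskip
\noindent\emph{Step 4: The terminal value.}
Put $c=d_1\psi_0/2$. By \eqref{eq:ap2} and \eqref{eq:global}, there is a constant $C_1$ such that every solution with terminal value bounded by $2$ satisfies
\begin{equation}\label{eq:window}
|Y(s)-E_sY(t)|\le C_1\|\xi\|_{p;[s,t]}\quad\text{whenever }\|\xi\|_{p;[s,t]}\le w_0.
\end{equation}
Let $C_2=C_1+\sup|g|$. Choose $s_n\in(t_n,t_{n+1})$ so close to $t_n$ that $w_n:=\|\xi\|_{p;[t_n,s_n]}\le w_0$ for $n\ge1$, and
\begin{equation}\label{eq:small}
C_2\sum_{n\ge1}\Theta^{n-1}w_n\le c.
\end{equation}
Take $U_n$ to be the standard normal distribution function evaluated at $B_{t_n,s_n}/\sqrt{s_n-t_n}$. This is not circular, since $c$ depends only on the law of $(U_n)$.

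Now $m_n$ and $\psi_n$ are $\mc F_{s_n}$-measurable, and $X$ is $\mc F_{t^*}$-measurable. Since $(U_j)_{j\ge n}$ is independent of $\mc F_{t_n}$,
\begin{equation}\label{eq:mart}
E_{t_n}X=E_{t_n}m_n=m_{n-1},\qquad E_{t_n}\psi_n=\psi_{n-1}.
\end{equation}

\medskip
\noindent\emph{Step 5: Backward induction.}
Let $Y$ be any solution with terminal value $X+\eps$, where $0<\eps\le1$. Since $g(X)=0$, Lemma~\ref{lem:flow} and \eqref{eq:flow} give $Y(t^*)\ge X+\eps/\Theta$. By \eqref{eq:window} and \eqref{eq:mart}, for a sufficiently large $N$,
\[
Y(t_{N+1})\ge m_N+\eps/\Theta-C_1\|\xi\|_{p;[t_{N+1},t^*]}\ge m_N+d_{N+1}\psi_N.
\]
Define $r_{N+1}=0$ and $r_n=\Theta r_{n+1}+C_2w_n$. We show that
\begin{equation}\label{eq:induction}
Y(t_n)\ge m_{n-1}+d_n\psi_{n-1}-r_n,\qquad n=N+1,N,\dots,1.
\end{equation}
The case $n=N+1$ was just proved. Assume the case $n+1$, and call its right side $\zeta$. Since $\zeta$ is $\mc F_{s_n}$-measurable, Lemma~\ref{lem:flow} applies on $[s_n,t_{n+1}]$. The increment of $\xi$ on this interval differs from $a_n$ by at most $w_n$. Using \eqref{eq:flow} and \eqref{eq:exact}, we get
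\[
Y(s_n)\ge\Phi_{a_n}(\zeta)-w_n\sup|g|\ge m_n+d_n\psi_n-\Theta r_{n+1}-w_n\sup|g|.
\]
Now \eqref{eq:window} on $[t_n,s_n]$ and \eqref{eq:mart} give \eqref{eq:induction} for $n$.

By \eqref{eq:small}, $r_1\le c$. So $Y(0)\ge1/2+d_1\psi_0-c=1/2+c$. Reversing the inequalities and using the minus sign in \eqref{eq:exact} proves the other half of \eqref{eq:gap}.

Finally, by Theorem~\ref{thm:existence}, the sequences $Y^{X+1/j}$ and $Y^{X-1/j}$ converge to solutions with terminal value $X$. These are bounded by \eqref{eq:global}, and their initial values differ by at least $2c$.
\end{proof}

Theorems~\ref{thm:Lip} and~\ref{thm:counter}(i) together solve the problem of Section~\ref{sec:problem}.

\begin{corollary}\label{cor:main}
Let $\xi$ be a deterministic continuous path of finite $p$-variation for some $p<2$. The following are equivalent:
\begin{itemize}
\item Equation \eqref{eq:BSDE} has a unique solution for all bounded Lipschitz $g$ and all $X\in L^2(\mc F_T)$.
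\item It has a unique solution for all compactly supported Lipschitz $g$ and all bounded $X$.
\item $\Lambda(\xi)=0$.
\end{itemize}
\end{corollary}

\begin{remark}
By \eqref{eq:ap1}, both solutions in Theorem~\ref{thm:counter} have $E_t\|Y\|^2_{q;[t,T]}$ uniformly bounded. In the Brownian filtration they thus belong to the uniqueness class of Diehl and Zhang (2017). Nor can well-posedness be restored by selecting among solutions: by \eqref{eq:gap}, no selection makes $Y(0)$ continuous in the terminal value, even for the $L^\infty$ norm.
\end{remark}

\section{Applications}\label{sec:applications}

\begin{example}
Let $\xi(t)=(T-t)\sin\frac1{T-t}$, with $\xi(T)=0$. If $L<\pi/4$, then \eqref{eq:BSDE} has a unique solution for every $L$-Lipschitz driver and every $X\in L^2(\mc F_T)$. If $L>\pi/4$, uniqueness fails for some $L$-Lipschitz driver and some bounded $X$.
\end{example}

To see this, note that for large $n$,
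\[
\|\xi\|_{1;[0,T-1/n]}=\int_{1/T}^n\frac{|\cos x|}x\,dx+O(1)=\frac2\pi\log n+O(1),
\]
while the oscillation of $\xi$ on $[T-1/n,T]$ is at most $2/n$. So the absolute increments over any $n$ non-overlapping intervals add up to at most $\frac2\pi\log n+C$. The times given by $1/(T-t_j)=(j+\frac12)\pi$, for large $j$, attain this rate. Hence $\Lambda(\xi)=2/\pi$. The same bound shows that the $n$th largest increment in any partition is at most $C(1+\log n)/n$. Thus $\xi$ has finite $p$-variation for every $p>1$, and Theorems~\ref{thm:Lip} and~\ref{thm:counter}(i) give the claim.

\begin{example}
Let $\xi$ be a fixed sample path of fractional Brownian motion with Hurst index $H\in(1/2,1)$. For almost every such path, \eqref{eq:BSDE} has a unique solution whenever $X$ is bounded and $g\in C_b^\gamma$ with $3-2H<\gamma\le2$. For each $1<\gamma<3-2H$, uniqueness fails for some $g\in C_b^\gamma$ and some bounded $X$, which may depend on the path.
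\end{example}

The path has finite $p$-variation for all $p>1/H$, so the first claim is Theorem~\ref{thm:Holder}. For the second, divide $[T-T/k,\,T-T/(k+1)]$ into $2^k$ equal parts, and let $V_k$ be the sum of the absolute increments over them. Under the law of the path,
\[
EV_k\ge C^{-1}2^{k(1-H)}k^{-2H}.
\]
Increments at lag $i$ have correlation $O(i^{2H-2})$. For a standard jointly Gaussian pair, the covariance of the absolute values is at most the absolute correlation. Hence $\operatorname{Var}(V_k)\le C2^{-k(2-2H)}(EV_k)^2$. By Chebyshev's inequality and the Borel--Cantelli lemma, $V_k\ge EV_k/2$ for all large $k$, almost surely. Listing the division points in order gives $\liminf\log S_n/\log n\ge1-H$, and Theorem~\ref{thm:counter}(ii) applies.

Given $1<p<2$ and $1<\gamma<3-2/p$, we may choose $H\in(1/p,1)$ with $\gamma<3-2H$. So the exponent in Theorem~\ref{thm:Holder} cannot be lowered for any such $p$.

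\medskip
We next express Corollary~\ref{cor:main} in terms of a modulus of continuity. The result is Osgood's condition, imposed on the integrator instead of the driver.

\begin{theorem}
Let $\phi:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $0<\phi(h)\le Ch^H$ for $0<h\le1$ and some $H\in(1/2,1]$. Then uniqueness holds in \eqref{eq:BSDE} for all drivers, all $X\in L^2(\mc F_T)$ and all deterministic $\xi$ with $|\xi_{s,t}|\le\phi(t-s)$, if and only if
\[
\int_0^1\frac{dh}{\phi(h)}=\infty.
\]
\end{theorem}

\begin{proof}
Such paths have finite $1/H$-variation, so Corollary~\ref{cor:main} applies. The function $\ell(h)=\phi(h)/h$ is nonincreasing.

Suppose that one of these paths has $\Lambda(\xi)>0$. Take a sequence with $S_n\ge c\log n-C$, where $c>0$, and put $h_j=t_{j+1}-t_j$ and $\ell_j=\ell(j^{-2})$. We have $\phi(h_j)\le\phi(j^{-2})+\ell_jh_j$ and $\sum_j\phi(j^{-2})<\infty$. Hence
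\[
\sum_{j\le n}(\ell_jh_j-c/j)\ge-C\quad\text{for all }n.
\]
Summation by parts with the nonincreasing weights $1/\ell_j$ gives
\[
c\sum_{j\ge1}\frac1{j\ell_j}\le\sum_{j\ge1}h_j+\frac C{\ell_1}<\infty.
\]
By the integral test and the substitution $h=x^{-2}$, the Osgood integral is finite.

Conversely, suppose that it is finite. Then $\ell(h)\to\infty$ as $h\downarrow0$, and the numbers $h_j=1/(j\ell(1/j))$ are summable. For large $j$ we have $h_j\le1/j$, and so $\phi(h_j)\ge1/j$. Starting from a sufficiently large $j$, place symmetric tents of width $2h_j$ and height $\phi(h_j)$ one after another in $[0,T]$. Each tent, extended by zero, has modulus $\phi$ by concavity. So does their supremum $\xi$. Its successive vertices show that $\Lambda(\xi)\ge2$.
\end{proof}

Thus a modulus of order $h\log(1/h)$ guarantees uniqueness, while $h\log^{1+\eps}(1/h)$ does not, for any $\eps>0$. The first case includes the Takagi function, which has infinite variation on every interval.

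\medskip
Finally, we return to consumption. Hindy, Huang and Kreps (1992) ask that a small shift in the timing of consumption should change utility only a little. With deterministic data, $Y(0)=\Phi_{\xi_{0,T}}(X)$ does not depend on timing at all. With a random payoff, the mechanism of Section~\ref{sec:necessary} is visible even for increasing $\xi$.

\begin{theorem}\label{thm:consumption}
(Sensitivity to consumption) Assume that $|g|\le1$, $g$ is $1$-Lipschitz and $|X|\le1$. Let $\xi,\eta$ be continuous nondecreasing adapted processes, starting at $0$ and bounded by $1$, with corresponding solutions $Y^\xi,Y^\eta$. If $\sup_t|\xi(t)-\eta(t)|\le\eps$ a.s., where $0<\eps\le1$, then
\[
|Y^\xi(0)-Y^\eta(0)|\le C\sqrt\eps
\]
for a universal constant $C$. For each $\eps=k^{-2}$, $k\in\mb N$, there are such data, with $g\ge0$ and $\xi,\eta$ deterministic, for which $\xi(T)=\eta(T)$ and $Y^\xi(0)-Y^\eta(0)\ge\sqrt\eps/8$.
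\end{theorem}

\begin{proof}
Write $g(Y^\xi)-g(Y^\eta)=\alpha(Y^\xi-Y^\eta)$ with $|\alpha|\le1$. Put $\Gamma=\exp(\int_0^\cdot\alpha\,d\eta)$ and $R=\int_0^\cdot\Gamma\,d(\xi-\eta)$. The product rule gives
\[
Y^\xi(0)-Y^\eta(0)=E\int_0^Tg(Y^\xi)\,dR,\qquad\sup|R|\le2e\eps,\qquad\|R\|_1\le2e.
\]
Let $g_\delta$ be a mollification of $g$ with $|g-g_\delta|\le\delta$, $|g_\delta|\le1$, $|g_\delta'|\le1$ and $|g_\delta''|\le C/\delta$. The martingale part of $Y^\xi$ is bounded by $2$. By It\^o's formula, $g_\delta(Y^\xi)$ is therefore a square integrable martingale plus a process with expected total variation at most $1+C/\delta$. Integrating $\int g_\delta(Y^\xi)dR$ by parts, we get
\[
|Y^\xi(0)-Y^\eta(0)|\le C(\delta+\eps+\eps/\delta).
\]
The choice $\delta=\sqrt\eps$ proves the upper bound.

For the lower bound, put $n=k^2$, $\delta=1/(2k)$ and $g(y)=\operatorname{dist}(y,2\delta\mb Z)$. Divide $[0,T]$ into $2n$ equal periods. Let $m_0=0,m_1,\dots,m_{2n}$ be a random walk with steps $\pm\delta$, stopped at $\pm1$. The sign of step $i$ is that of the increment of $B$ over the first half of period $i$. Put $X=m_{2n}$ and $M(t)=E_tX$, so that $M=m_i$ on the second half of period $i$.

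Let $\xi$ consume $1/n$ at a constant rate in the second half of each odd period, and let $\eta$ be the same plan delayed by one period. Then $0\le\xi-\eta\le1/n=\eps$. Since $g(m_i)=0$ for even $i$, we have $Y^\eta=M$ and $Y^\eta(0)=0$.

The walk is stopped with probability at most $EX^2\le2n\delta^2=1/2$. Hence $Eg(m_i)\ge\delta/2$ for odd $i$. Since $g\ge0$, the process $D(t)=Y^\xi(t)-M(t)=E_t\int_t^Tg(Y^\xi)d\xi$ satisfies $D\ge0$ and $ED(t)\le D(0)$. Therefore
\[
D(0)\ge\int_0^T\big(Eg(M(t))-ED(t)\big)\,d\xi(t)\ge\frac\delta2-D(0),
\]
and so $Y^\xi(0)=D(0)\ge\delta/4=\sqrt\eps/8$.
\end{proof}

\end{document}
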